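# Certified Causal Search: High-Dimensional Causal Inference under Triangle Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spirtes and Zhang showed that causal coefficients can be estimated with uniform consistency when strong faithfulness is replaced by *k-triangle faithfulness*. Their estimator is analyzed for a fixed set of variables, takes exponential time, and may answer "unknown" to every question. We solve the high-dimensional problem for linear Gaussian models of bounded degree. From $n$ observations of $p$ variables, a polynomial-time algorithm returns a list of boundedly many structural equations for each variable. One of them is within $O(k^{-1}\sqrt{\log p/n})$ of the truth. If the model is also restricted-faithful with margin $\lambda$, the algorithm recovers the Markov equivalence class from $O(\log p/(k\lambda)^2)$ observations. This order is optimal among procedures that are reliable under $k$-triangle faithfulness. We also show that the sparsest Markovian DAG can be wrong under this assumption, even when it is adjacency-faithful.

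## 1 Introduction

An estimate of a causal effect is most useful when it comes with a bound on its error. If the causal structure is learned from the same observational data, such bounds are hard to obtain. Robins et al. [2003] showed that the Markov and faithfulness conditions do not provide them: at every sample size, some faithful model is almost indistinguishable from another with very different effects.

The usual remedy is *strong faithfulness* [Zhang and Spirtes, 2003], which keeps a partial correlation away from zero unless the graph forces it to vanish. Under this assumption, sparse equivalence classes and their possible causal effects can be estimated with far more variables than observations [Kalisch and Bühlmann, 2007; Maathuis et al., 2009]. However, Uhler et al. [2013] showed that the assumption fails for most parameter values in large graphs.

Consider *fertilizer* ($F$), *weeds* ($W$), *pests* ($P$), and *yield* ($Y$), related by

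$$F\to W\to P\to Y,\qquad F\to Y.$$

Fertilizer raises the yield directly and lowers it through weeds and pests. If the two influences nearly cancel, the PC algorithm deletes $F\to Y$. Yet the graph has no triangle, and Zhang and Spirtes [2008] showed that unfaithfulness of this kind is detectable. Only certain cancellations within triangles have to be assumed away.

Spirtes and Zhang [2014] made this quantitative. Under their *$k$-triangle faithfulness* assumption, the *very conservative SGS* (VCSGS) algorithm yields a uniformly consistent estimator that may abstain. Wang and Spirtes [2022] gave a nonparametric version. Both theorems concern a fixed set of variables. VCSGS examines all conditioning sets and all resolutions of its ambiguous triples, and it certifies no missing edge if any resolution fails a global Markov test. This leaves the following problem, which to our knowledge has remained open.

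> Does $k$-triangle faithfulness support efficient, uniformly valid, and informative causal inference when the number of variables exceeds the sample size?

Other approaches make different assumptions. Penalized likelihood [van de Geer and Bühlmann, 2013] and the sparsest permutation algorithm [Raskutti and Uhler, 2018] aim at a sparsest Markovian DAG. Recent work relaxes faithfulness through higher-order interactions [Lee et al., 2026] or interventions [Mazaheri et al., 2026].

We answer the question affirmatively. Our argument has a parallel in Lam's [2023] comparison of *causal razors*. His Lemma D.5 says that the parameterizing sets of a restricted-faithful DAG are parameterizing sets of every Markovian DAG, and its proof reduces to pairs and triples of vertices. He uses it to show that a restricted-faithful truth has the fewest parameters. In our setting, the two DAGs have the opposite roles. Restricted faithfulness is checked in the data, one pair or triple at a time, and the truth is the Markovian DAG that must contain what has been checked. Triangle faithfulness identifies the child in each triple. A test on residuals then removes spurious parents.

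Several ingredients are borrowed. Conservative treatment of triples comes from Ramsey et al. [2006] and Spirtes and Zhang [2014]. Ng et al. [2021] observed that a weak form of triangle faithfulness places the skeleton inside the support of the precision matrix. We estimate that matrix by the method of Cai et al. [2011]. Listing possible effects by listing parent sets is due to Maathuis et al. [2009].

**Section 2** fixes notation and **Section 3** defines two quantitative razors. **Section 4** gives the algorithm and its guarantees. **Section 5** compares the razors and states the lower bound. **Sections 6** and **7** discuss consequences and limitations. Proofs and constructions are in the **Appendix**.

## 2 Basic Terminologies

Let $G^*$ be the true directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, and let $\mathrm{pa}(j)$ be the set of parents of $j$. A *linear Gaussian model* has equations

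$$X_j=\sum_{i\in\mathrm{pa}(j)}\theta_{ij}X_i+\epsilon_j,$$

with independent errors $\epsilon_j\sim N(0,\omega_j)$, $\omega_j>0$. We take $\theta_{ij}\ne0$ exactly when $i\to j$. The *total effect* of $j$ on $y$ is $\tau_{jy}=\mathrm{Cov}(X_y,\epsilon_j)/\omega_j$. Write $\Sigma$ for the covariance matrix and $K=\Sigma^{-1}$. For $i\ne j$,

$$K_{ij}=-\frac{\theta_{ij}}{\omega_j}-\frac{\theta_{ji}}{\omega_i}+\sum_c\frac{\theta_{ic}\theta_{jc}}{\omega_c}.\tag{1}$$

A *spouse* of $j$ is a vertex that shares a child with $j$ but is not adjacent to it. The *blanket* $\mathrm{mb}(j)$ consists of the neighbors and spouses of $j$. If every vertex has at most $d$ neighbors, then $|\mathrm{mb}(j)|\le d^2$. A set $S\subseteq V\setminus\{i,j\}$ is *local* for $(i,j)$ if $|S|\le d$ and $S$ is contained in $\mathrm{mb}(i)$ or in $\mathrm{mb}(j)$.

A *triple* $(i,c,j)$ is a path with two edges. It is *unshielded* if $i$ and $j$ are non-adjacent, and it is a *collider* if $i\to c\leftarrow j$. A set $S\subseteq V\setminus\{i,j\}$ *opens* a collider if $c\in S$, and opens a non-collider if $c\notin S$.

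The *parameterizing sets* of a vertex $c$ in a graph $G$ are

$$\mathfrak S(c,G)=\{\{c\}\cup S:S\subseteq\mathrm{pa}(c,G)\}.$$

We write $\mathrm{MEC}(G^*)$ for the Markov equivalence class. Its CPDAG directs exactly the edges on whose orientation all members agree.

For $j\notin S$, the *residual vector* $r(j,S)\in\mathbb R^p$ equals $1$ at $j$, equals $-\Sigma_{SS}^{-1}\Sigma_{Sj}$ on $S$, and vanishes elsewhere. Thus $r(j,S)^\top X$ is the residual of $X_j$ regressed on $X_S$. The true equation for $X_j$ is encoded by $r_j^*=r(j,\mathrm{pa}(j))$. For every $i\in V$, the partial covariance is

$$\sigma_{ij|S}=(\Sigma\,r(j,S))_i.$$

We write $\rho_{ij|S}$ for the partial correlation. Hats denote quantities computed from $\hat\Sigma=n^{-1}\sum_t X^{(t)}X^{(t)\top}$, based on $n$ independent observations.

## 3 Quantitative Causal Razors

Fix $d\ge2$, $M\ge1$, and $0<k\le1$. Call a model *regular* if every vertex has at most $d$ neighbors, and $\Sigma_{jj}\le M$ and $K_{jj}\le M$ for all $j$. For standardized variables, the last bound is the non-vanishing variance assumption of Spirtes and Zhang [2014]. We state the razors in Lam's three-part format.

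> **Definition 3.1** ($k$-triangle faithfulness).
> - *[property]* A model is $k$-triangle-faithful if $|\rho_{ij|S}|\ge k|\theta_{ij}|$ whenever $i\to j$, $c$ is a common neighbor of $i$ and $j$, and $S$ opens $(i,c,j)$ and is either local or equal to $V\setminus\{i,j\}$.
> - *[class]* $\mathbb T(k)$ is the set of regular $k$-triangle-faithful models.
> - *[razor]* The true model belongs to $\mathbb T(k)$.

Spirtes and Zhang impose the inequality for every opening set, so our assumption is weaker than theirs. It places no lower bound on any coefficient. Every regular model without triangles satisfies it.

> **Definition 3.2** ($\lambda$-restricted faithfulness).
> - *[property]* An edge between $i$ and $j$ has *margin* $\lambda$ if $|\sigma_{ij|S}|\ge\lambda$ for all local $S$. An unshielded triple $(i,c,j)$ has margin $\lambda$ if this holds for all local $S$ that open it.
> - *[class]* $\mathbb F(\lambda)$ is the set of regular models in which every edge and unshielded triple has margin $\lambda$.
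> - *[razor]* The true model belongs to $\mathbb F(\lambda)$.

This is a local form of the restricted strong faithfulness of Uhler et al. [2013]. Only the first razor is needed for our output to be valid. The second describes when the output is sharp.

## 4 Certified Causal Search

The algorithm takes $d,M,k$ and a level $\alpha\in(0,1)$ as inputs. Put

$$L=(d^2+1)M,\qquad \delta=M\sqrt{\frac{8\log(4p^2/\alpha)}{n}},\qquad \zeta=L^3\delta,\qquad \eta=\frac{2L\zeta}{k},$$

and let $F(x)=(M^2/k)(x+\zeta)+\eta$. Throughout this section, $n$ is large enough that $\eta\le1/(6M^2)$.

**Step 1 (screening).** For each $j$, let $w^j$ minimize $\|w\|_1$ subject to $\|\hat\Sigma w-e_j\|_\infty\le L\delta$, where $e_j$ is the $j$th unit vector. Set

$$N(j)=\{i\ne j:\max(|w^j_i|,|w^i_j|)>2L^2\delta\}.$$

Let $\mathcal S(i,j)$ consist of the sets $S\subseteq V\setminus\{i,j\}$ of size at most $d$ that lie in $N(i)$ or in $N(j)$.

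**Step 2 (pairs).** Form an undirected graph $C$ by joining $i$ and $j$ if $i\in N(j)$ and $|\hat\sigma_{ij|S}|>\eta$ for every $S\in\mathcal S(i,j)$.

**Step 3 (triples).** For each unshielded triple $(i,c,j)$ of $C$, let $m_{\rm in}$ be the minimum of $|\hat\sigma_{ij|S}|$ over the sets in $\mathcal S(i,j)$ that contain $c$. Let $m_{\rm out}$ be the minimum over the remaining sets.

- If $m_{\rm in}>F(m_{\rm out})$, orient $i\to c\leftarrow j$.
- If $m_{\rm out}>F(m_{\rm in})$, *mark* the triple as a non-collider.

Then repeatedly orient an undirected edge $x-y$ as $x\to y$ whenever one of the following holds:

- (R1) $u\to x$ and $(u,x,y)$ is marked, for some $u$;
- (R2) $x\to u\to y$, for some $u$;
- (R3) $u\to y\leftarrow v$ and $(u,x,v)$ is marked, for some $u,v$.

**Step 4 (parent sets).** For each $j$ and each $A\subseteq N(j)$ with $|A|\le d$, work in a fresh copy of $C$.

1. Direct each edge at $j$ toward $j$ if its other end is in $A$, and away from $j$ otherwise. Discard $A$ if this reverses an arrow or turns a marked triple into a collider.
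2. Apply (R1) until nothing changes.
3. Discard $A$ if $|\hat\sigma_{ij|A}|>\eta$ for some vertex $i$, possibly $j$ itself, that has a directed path to a member of $A$.

If $A$ survives, add $\hat r(j,A)$ to the list $\mathcal L_j$. Return $C$ and $\mathcal L_1,\dots,\mathcal L_p$.

The algorithm stops without output if a linear program is infeasible, a required inverse does not exist, or some $|N(j)|>d^2$. Each list therefore has at most $(d^2+1)^d$ members. Given $\hat\Sigma$, the cost is $p$ linear programs and $d^{O(d)}p^2$ further arithmetic operations. The exponent of $p$ does not depend on $d$.

Let $\mathcal E$ be the event $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\delta$.

**Theorem 4.1.** *For every model in $\mathbb T(k)$, the event $\mathcal E$ has probability at least $1-\alpha$. On $\mathcal E$, the algorithm returns an output with the following properties.*

*(a) Every adjacency and arrow of $C$ is present in $G^*$, and every marked triple is a non-collider in $G^*$. In particular, $\mathfrak S(c,C)\subseteq\mathfrak S(c,G^*)$ for every $c$.*

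*(b) For every $j$, some $\hat r\in\mathcal L_j$ satisfies*

$$\|\hat r-r_j^*\|_1\le\eta\qquad\text{and}\qquad \max_y\left|\frac{(\hat\Sigma\hat r)_y}{(\hat\Sigma\hat r)_j}-\tau_{jy}\right|\le12M^3\eta.$$

*Proof.* See Appendix A. ∎

Thus all direct and total effects have simultaneous confidence sets, each a union of boundedly many short intervals. This guarantee involves no abstention. The next theorem shows that the lists shrink to the equivalence class when the margins are large enough.

**Theorem 4.2.** *Let $\lambda\ge L^5\delta/k$, and let the model belong to $\mathbb T(k)\cap\mathbb F(\lambda)$. On $\mathcal E$, the graph $C$ is the CPDAG of $G^*$. For every $j$, the Hausdorff distance in $\ell_1$ between $\mathcal L_j$ and*

$$\{r(j,\mathrm{pa}(j,G)):G\in\mathrm{MEC}(G^*)\}$$

*is at most $\zeta$.*

*Proof.* See Appendix B. ∎

In a large model, some margin will usually be small, so we also need a local statement. Say that $U\subseteq V$ *settles* $j$ if every edge at $j$, and every edge pointing into a spouse of $j$, belongs to the induced subgraph $G^*[U]$ and is directed in its CPDAG.

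For example, suppose $G^*$ has no triangles and every non-source vertex has at least two parents. Then every edge lies in an unshielded collider, and the vertices within distance three of $j$ settle $j$.

**Theorem 4.3.** *Let $\lambda\ge L^5\delta/k$, let the model belong to $\mathbb T(k)$, and let $U$ settle $j$. Suppose every edge with an endpoint in $U$, and every unshielded triple inside $U$, has margin $\lambda$. On $\mathcal E$, every $\hat r\in\mathcal L_j$ satisfies*

$$\|\hat r-r_j^*\|_1\le 2L^2(1+M)^d\eta.$$

*Proof.* See Appendix B. ∎

These results give an estimator of the kind studied by Spirtes and Zhang. Put $w=4L^2(1+M)^d\eta$. For $i\ne j$, if the numbers $-\hat r_i$, $\hat r\in\mathcal L_j$, differ by at most $w$, report any of them as $\hat\theta_{ij}$. Otherwise report "unknown."

**Corollary 4.4.** *For every model in $\mathbb T(k)$, with probability at least $1-\alpha$, all reported coefficients have error at most $w+\eta$. For fixed $d,M,k$ and $\alpha=1/n$, the estimator is uniformly consistent whenever $\log p=o(n)$. On $\mathcal E$, it reports every coefficient that is constant over $\mathrm{MEC}(G^*)$ under the hypotheses of Theorem 4.2, and every coefficient into $j$ under those of Theorem 4.3.*

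*Proof.* Theorem 4.1(b) gives the error bound, and $w+\eta=O(\sqrt{\log(pn)/n})$ when $\alpha=1/n$. Theorems 4.2 and 4.3 bound the relevant spreads by $2\zeta$ and $w$, respectively. ∎

## 5 Comparing the Razors

We first ask how often the razors hold.

**Theorem 5.1.** *Fix a DAG of degree at most $d$ with $E$ edges and $T$ triangles. Take unit error variances and independent coefficients uniform on $[-1/(2d),1/(2d)]$. The model is regular with $M=4$. There are constants $C_d,c_d>0$, depending only on $d$, such that for $0<k,\lambda\le1$:*

*(a) the model lies outside $\mathbb T(k)$ with probability at most $C_dTk^{c_d}$;*

*(b) for any fixed $U$, the margin hypothesis of Theorem 4.3 fails with probability at most $C_d|U|\lambda^{c_d}$;*

*(c) the model lies in $\mathbb F(\lambda)$ with probability at most $\exp(-d\lambda E/2)$.*

*Proof.* See Appendix C. ∎

Part (c) is the phenomenon found by Uhler et al. [2013], included for comparison. Parts (a) and (b) do not involve $p$. On graphs with few triangles, our guarantees can therefore apply with high probability even when the global margin condition is exponentially unlikely.

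Next, we show that the sample size in Theorem 4.2 has the right order.

**Theorem 5.2.** *Let $p\ge3$, $M\ge3$, $k\le1/4$, and $0<\lambda\le1/6$. Suppose a procedure outputs a set of arrows from $n$ observations and has both of the following properties.*

*(i) For each model in $\mathbb T(k)$, with probability at least $0.9$, all its arrows belong to $G^*$.*

*(ii) For each model in $\mathbb T(k)\cap\mathbb F(\lambda)$, with probability at least $0.9$, it outputs every arrow of the CPDAG.*

*Then*

$$n\ge\frac{\log(p/2)}{72\,k^2\lambda^2}.$$

*Proof.* See Appendix D. ∎

By Theorems 4.1 and 4.2, our algorithm satisfies (i) and (ii) with $n=O(\log p/(k\lambda)^2)$. For fixed $d$ and $M$, the optimal sample size is therefore $\Theta(\log p/(k\lambda)^2)$.

Finally, one might hope to shorten the lists by preferring sparse DAGs. Recall that a Markovian DAG is *adjacency-faithful* if no adjacent pair is independent given any set of other variables. It is *frugal* if no Markovian DAG has fewer edges.

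**Example 5.3.** *For some $k>0$, there are two models in $\mathbb T(k)$ on five vertices with the same distribution. Their DAGs $G^*$ and $H$ satisfy the following:*

*(a) the skeleton of $H$ is a proper subset of the skeleton of $G^*$;*

*(b) $H$ is adjacency-faithful, and hence frugal.*

*Both models satisfy the inequality of Definition 3.1 for all opening sets.*

The construction is in Appendix E. It adds a common effect to a four-cycle with cancelling paths, the example of Forster et al. [2020] that appears as Example 4.5 in Lam [2023]. ∎

## 6 Algorithmic Implications

Example 5.3 shows that $k$-triangle faithfulness does not identify the skeleton. Any valid procedure must sometimes leave an adjacency undecided. In particular, a method that converges to a sparsest Markovian DAG is not consistent throughout $\mathbb T(k)$. This includes the sparsest permutation algorithm and exact maximization of the Gaussian BIC score.

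The example also answers a question about the last step of VCSGS. That step accepts the apparent non-adjacencies only when *every* resolution of the ambiguous triples is Markovian. Would one Markovian resolution suffice? It would not. In Example 5.3, the pairs that no set separates form the skeleton of $H$. Since $H$ is Markovian, it agrees with every unambiguous triple and is one of the resolutions. Nevertheless, it omits a true edge.

The local test in Step 4 replaces this global check. By Theorem 4.3, a cancellation in one part of the graph need not prevent estimation elsewhere.

## 7 Discussions

Triangle faithfulness suffices for uniformly valid causal inference in sparse, high-dimensional linear models, in polynomial time. Gaussianity enters the upper bounds only through the probability of $\mathcal E$. The rest of the argument uses second moments, so it applies to other linear models with independent errors whenever an entrywise covariance bound is available.

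Three limitations remain. First, finite-sample validity requires bounds on $d$, $M$, and $k$. The classes are nested, so asymptotic validity is retained if these inputs are relaxed sufficiently slowly with $n$. Second, we have not optimized the dependence on $d$ and $M$, and we do not claim that the lists are shortest possible when the margin conditions fail. Third, all common causes are assumed to be observed.

## Appendix A. Proof of Theorem 4.1

We repeatedly use $L\ge5M$, $L\ge2dM$, and $L\ge(d+1)M$. For $j\notin S$, regularity gives

$$1/M\le1/K_{jj}\le\sigma_{jj|S}\le\Sigma_{jj}\le M.$$

Consequently $1/M\le\omega_j\le M$ and $|\sigma_{ij|S}|\le M$. Since $\tau_{jy}^2\omega_j\le\Sigma_{yy}$, we also have $|\tau_{jy}|\le M$.

The inverse $Q$ of any principal submatrix of $\Sigma$ has diagonal entries in $[1/M,M]$, so all its entries are bounded by $M$. For the submatrix on $S\cup\{j\}$ and $i\in S\cup\{j\}$,

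$$|r(j,S)_i|=|Q_{ij}|/Q_{jj}\le\sqrt{Q_{ii}/Q_{jj}}\le M.$$

Hence $|\theta_{ij}|\le M$, and $\|r(j,S)\|_1\le(d+1)M\le L$ when $|S|\le d$.

To bound the probability of $\mathcal E$, write $4X_iX_j=(X_i+X_j)^2-(X_i-X_j)^2$. The variances of $X_i+X_j$ and $X_i-X_j$ sum to at most $4M$. Apply the standard bound

$$\Pr(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8},\qquad 0<t<1,$$

with $t=\delta/M$. A union bound gives $\Pr(\mathcal E)\ge1-\alpha$.

From now on we work on $\mathcal E$. The assumption on $\eta$ implies $\delta\le L^{-2}$.

**Lemma A.1.** *If $j\notin S$ and $|S|\le d$, then $\hat\Sigma_{SS}$ is invertible, $\|\hat r(j,S)-r(j,S)\|_1\le\zeta$, and $|\hat\sigma_{ij|S}-\sigma_{ij|S}|\le\zeta$ for every $i$.*

*Proof.* In the $\ell_1$ operator norm, $\|\Sigma_{SS}^{-1}\|\le dM$ and $\|\hat\Sigma_{SS}-\Sigma_{SS}\|\le d\delta$. Their product is at most $1/2$. Thus $\hat\Sigma_{SS}^{-1}$ exists and has norm at most $2dM$.

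The vector $\hat r-r$ is supported on $S$, and

$$\hat\Sigma_{SS}(\hat r-r)_S=-((\hat\Sigma-\Sigma)r)_S.$$

Each entry on the right is bounded by $L\delta$. Hence $\|\hat r-r\|_1\le2d^2ML\delta\le2L^2\delta\le\zeta$. Finally,

$$\|\hat\Sigma\hat r-\Sigma r\|_\infty\le2M\cdot2L^2\delta+L\delta\le\zeta.\qquad∎$$

**Lemma A.2.** *We have $N(j)\subseteq\mathrm{mb}(j)$. If $i\in\mathrm{pa}(j)\setminus N(j)$, then $|\theta_{ij}|\le\zeta/k$.*

*Proof.* By (1), each row and column of $K$ has $\ell_1$ norm at most $L$. Therefore $Ke_j$ is feasible in Step 1, and $\|w^j\|_1\le L$. It follows that $\|\Sigma w^j-e_j\|_\infty\le2L\delta$. Multiplying by $K$ gives $\|w^j-Ke_j\|_\infty\le2L^2\delta$.

Thus $i\in N(j)$ implies $K_{ij}\ne0$, and so $i\in\mathrm{mb}(j)$. For $i\notin N(j)\cup\{j\}$, we get $|K_{ij}|\le4L^2\delta$.

Now let $i\to j$. If $i$ and $j$ have no common child, (1) gives $|\theta_{ij}|\le M|K_{ij}|$. If they have a common child $c$, then $V\setminus\{i,j\}$ opens $(i,c,j)$, so

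$$k|\theta_{ij}|\le\frac{|K_{ij}|}{\sqrt{K_{ii}K_{jj}}}\le M|K_{ij}|.$$

In either case, $i\notin N(j)$ implies $|\theta_{ij}|\le4ML^2\delta/k\le\zeta/k$. ∎

These two lemmas show that the algorithm returns an output, and that every set in $\mathcal S(i,j)$ is local. Put $A_j=\mathrm{pa}(j)\cap N(j)$.

**Lemma A.3.** *We have $\|\hat r(j,A_j)-r_j^*\|_1\le\eta$. For every non-descendant $i\ne j$ of $j$,*

$$|\hat\sigma_{ij|A_j}|\le\eta,\qquad |\hat\sigma_{ij|A_j\setminus\{i\}}|\le M|\theta_{ij}|+\eta.$$

*Proof.* For $S\subseteq\mathrm{pa}(j)$, regress the structural equation of $X_j$ on $X_S$. This gives

$$r(j,S)=r_j^*+\sum_{b\in\mathrm{pa}(j)\setminus S}\theta_{bj}\,r(b,S).$$

For $S=A_j$, Lemma A.2 bounds the $\ell_1$ norm of the sum by $d(d+1)M\zeta/k\le3L\zeta/(2k)$. Adding the estimation error $\zeta$ proves the first claim.

Since $X_i$ is independent of $\epsilon_j$, the same identity gives

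$$\sigma_{ij|S}=\sum_{b\in\mathrm{pa}(j)\setminus S}\theta_{bj}\,\sigma_{ib|S}.$$

The parents outside $A_j$ contribute at most $dM\zeta/k$ in absolute value. Removing $i$ from $A_j$ adds at most one term, bounded by $M|\theta_{ij}|$. Both claims follow from $dM\zeta/k+\zeta\le\eta$. ∎

*Proof of Theorem 4.1(a).* Let $i$ precede $j$ in a topological order of $G^*$. If they are non-adjacent, then $A_j\in\mathcal S(i,j)$ and $|\hat\sigma_{ij|A_j}|\le\eta$. Step 2 does not join them.

Next let $(i,c,j)$ be unshielded in $C$, again with $i$ preceding $j$. It is a triple of $G^*$, possibly shielded. Of $m_{\rm in}$ and $m_{\rm out}$, let $m_{\rm open}$ be the minimum over the sets that open it in $G^*$, and let $m_{\rm closed}$ be the other.

Because $i$ precedes $j$, the triple is a non-collider exactly when $c\to j$. As $c\in N(j)$, this holds exactly when $c\in A_j$. Hence $A_j\setminus\{i\}$ does not open the triple, and Lemma A.3 gives

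$$m_{\rm closed}\le M|\theta_{ij}|+\eta.$$

If $\theta_{ij}\ne0$, the three vertices form a triangle. Every opening set $S\in\mathcal S(i,j)$ then satisfies $|\sigma_{ij|S}|\ge|\rho_{ij|S}|/M\ge k|\theta_{ij}|/M$. Therefore

$$|\theta_{ij}|\le(M/k)(m_{\rm open}+\zeta),$$

which also holds when $\theta_{ij}=0$. Combining the two bounds gives $m_{\rm closed}\le F(m_{\rm open})$. So Step 3 never classifies a triple wrongly.

The three rules preserve correctness. Rule (R1) follows from the mark and (R2) from acyclicity. In (R3), the mark implies $x\to u$ or $x\to v$, so acyclicity forces $x\to y$. ∎

*Proof of Theorem 4.1(b).* Consider $A=A_j$ in Step 4. Every neighbor of $j$ in $C$ lies in $N(j)$, so the orientations imposed at $j$ agree with $G^*$. No conflict occurs, and every arrow derived by (R1) is correct.

A vertex with a directed path to $A_j$ is thus a proper ancestor of $j$. It passes the covariance test by Lemma A.3. Hence $\hat r=\hat r(j,A_j)$ belongs to $\mathcal L_j$, and $\|\hat r-r_j^*\|_1\le\eta$.

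Finally, $(\Sigma r_j^*)_y=\omega_j\tau_{jy}$, with $\tau_{jj}=1$, and

$$\|\hat\Sigma\hat r-\Sigma r_j^*\|_\infty\le2M\eta+L\delta\le3M\eta\le\frac1{2M}.$$

The denominator $(\hat\Sigma\hat r)_j$ is therefore at least $1/(2M)$. The error in the ratio is at most $2M\cdot3M\eta(1+M)\le12M^3\eta$. ∎

## Appendix B. Proofs of Theorems 4.2 and 4.3

We use two published facts.

**Fact B.1** [Meek, 1995]. *Start from the skeleton of a DAG, orient its unshielded colliders, and mark its other unshielded triples. Closing under (R1)–(R3) produces its CPDAG.*

**Fact B.2** [Maathuis et al., 2009, Lemma 3.1]. *Orient all undirected edges at a vertex $j$ of a CPDAG without creating a new unshielded collider at $j$. Then some DAG in the equivalence class has the resulting parent set at $j$.*

We continue on $\mathcal E$, with $\lambda\ge L^5\delta/k=L^2\zeta/k$. Since $L\ge5M$,

$$F(\zeta)+\zeta\le(2M^2+2L+1)\zeta/k<\lambda.\tag{2}$$

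**Lemma B.3.** *Every edge with margin $\lambda$ is an adjacency of $C$. If an unshielded triple $(i,c,j)$ and all edges at $i$ and $j$ have margin $\lambda$, then Step 3 classifies the triple correctly.*

*Proof.* Let $i\to j$ have margin $\lambda$. The set $S=\mathrm{pa}(j)\setminus\{i\}$ is local, and $\sigma_{ij|S}=\theta_{ij}\sigma_{ii|S}$. Hence

$$|\theta_{ij}|\ge\lambda/M.\tag{3}$$

This exceeds $\zeta/k$, so $i\in N(j)$ by Lemma A.2. Every statistic for this pair in Step 2 is at least $\lambda-\zeta>\eta$, so the pair is joined.

The triple in the second claim is therefore present in $C$, and it is unshielded by Theorem 4.1(a). Suppose $i$ precedes $j$. The first claim gives $A_j=\mathrm{pa}(j)$, so $\sigma_{ij|A_j}=0$ and $m_{\rm closed}\le\zeta$. By the margin and (2),

$$m_{\rm open}\ge\lambda-\zeta>F(m_{\rm closed}).$$

Thus the correct classification is made. ∎

*Proof of Theorem 4.2.* Theorem 4.1(a), Lemma B.3, and Fact B.1 show that $C$ is the CPDAG. Its marks are exactly the unshielded non-colliders.

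Let $G\in\mathrm{MEC}(G^*)$ and $A=\mathrm{pa}(j,G)$. This set is considered in Step 4, and every arrow produced for it agrees with $G$. The distribution is Markovian to $G$, so every tested vertex $i$ has $\sigma_{ij|A}=0$. By Lemma A.1, $A$ survives and its residual vector is estimated within $\zeta$.

Conversely, let $A$ survive, and let $A'$ consist of its members adjacent to $j$. By Fact B.2, $A'=\mathrm{pa}(j,G)$ for some $G\in\mathrm{MEC}(G^*)$. All arrows produced for $A$ agree with this $G$.

Suppose some $b\in A$ is a descendant of $j$ in $G$. On a shortest directed path from $j$ to $b$, every consecutive triple is an unshielded non-collider and is therefore marked. The first edge is directed away from $j$ in Step 4, so (R1) directs the whole path. The test is then applied with $i=j$. But

$$\hat\sigma_{jj|A}\ge1/M-\zeta>\eta,$$

contradicting survival.

Thus $A$ contains all parents and no descendants of $j$ in $G$. The local Markov property gives $r(j,A)=r(j,A')$, and Lemma A.1 completes the proof. ∎

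*Proof of Theorem 4.3.* By Lemma B.3, $C$ contains the skeleton of $G^*[U]$, and all its unshielded triples are classified. The graph $C$ is closed under the three rules and has no incorrect arrows. Induction along the derivation in Fact B.1 shows that $C$ contains every arrow of the CPDAG of $G^*[U]$. In particular, it directs all edges at $j$ and all edges into spouses of $j$.

Let $A$ survive. Then $A$ contains every parent and no child of $j$. Let $B$ be the set of descendants of $j$ in $A$. Since $A\subseteq\mathrm{mb}(j)$, each member of $B$ is a spouse of $j$.

Write $r=r(j,A)$ and $R=r^\top X$, and fix $b\in B$. Every parent $i$ of $b$ was tested in Step 4, so $|\mathrm{Cov}(R,X_i)|\le\eta+\zeta\le2\eta$. Also $\mathrm{Cov}(R,X_b)=0$, because $b\in A$. The structural equation of $X_b$ now gives

$$|\mathrm{Cov}(R,\epsilon_b)|\le2dM\eta\le L\eta.$$

Neither $j$ nor any member of $A\setminus B$ is a descendant of $b$. Therefore

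$$\mathrm{Cov}(R,\epsilon_b)=\omega_b\Big(r_b+\sum_{h\in B,\ h\text{ after }b}r_h\tau_{bh}\Big),$$

where "after" refers to a topological order. It follows that

$$|r_b|\le ML\eta+M\sum_{h\in B,\ h\text{ after }b}|r_h|.$$

Backward induction through $B$ yields $\sum_{b\in B}|r_b|\le L\eta\,((1+M)^d-1)$.

Put $S=A\setminus B$. This set contains all parents and no descendants of $j$, so $r(j,S)=r_j^*$. Since $R$ is uncorrelated with $X_S$, regressing it on $X_S$ leaves it unchanged. Hence

$$r=r_j^*+\sum_{b\in B}r_b\,r(b,S).$$

Thus $\|r-r_j^*\|_1\le L^2(1+M)^d\eta$. Adding the estimation error $\zeta$ proves the theorem. ∎

## Appendix C. Proof of Theorem 5.1

Induction along a topological order bounds every standard deviation by $2$, since $1+d\cdot(2d)^{-1}\cdot2=2$. Also $K_{jj}=1+\sum_c\theta_{jc}^2\le2$. So the model is regular with $M=4$.

We use the following inequality of Brudnyi and Ganzburg [1973]. If $f$ is a nonzero polynomial of degree at most $q$, and $Z$ is uniform on a convex body $B\subset\mathbb R^m$, then

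$$\Pr(|f(Z)|\le x)\le4m\Big(\frac{x}{\sup_B|f|}\Big)^{1/q}.\tag{4}$$

Fix an edge between $i$ and $j$ and a local set $S$, or an unshielded triple $(i,c,j)$ and a local set $S$ that opens it. Let $W$ consist of $S$ and the vertices of the edge or triple. Condition on all coefficients except those of edges pointing into $W$. At most $m=d(d+3)$ coefficients remain random.

Each entry of $\Sigma$ has degree at most two in each coefficient. Therefore

$$f=\det\Sigma_{(i,S),(j,S)}=\sigma_{ij|S}\det\Sigma_{SS}$$

is a polynomial of degree at most $q=2m(d+1)$ in the remaining coefficients.

Set the coefficients on the edge or triple to $1/(2d)$ and all other remaining coefficients to zero. The variables in $W$ then receive no input from outside $W$. Direct calculation gives $|f|=1/(2d)$ for an edge, and $|f|=1/(2d)^2$ for either kind of triple. Thus $\sup|f|\ge(2d)^{-2}$, whatever values we conditioned on.

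Hadamard's inequality gives $\det\Sigma_{SS}\le4^d$. By (4),

$$\Pr(|\sigma_{ij|S}|<x)\le4m\,(4^{d+1}d^2x)^{1/q}.\tag{5}$$

Take $c_d=1/q$. Each pair has at most $2(d^2+1)^d$ local sets. At most $d|U|$ edges meet $U$, and at most $d^2|U|$ triples lie inside it. A union bound proves (b).

For (a), at most $3T$ edges lie in triangles. If such an edge has margin $4k$, then $|\rho_{ij|S}|\ge k\ge k|\theta_{ij}|$ for every local $S$. Inequality (5) bounds the probability that this margin fails. For $S=V\setminus\{i,j\}$, it suffices that $|K_{ij}|\ge4k$. By (1), $K_{ij}$ equals $-\theta_{ij}$ plus a term independent of $\theta_{ij}$, so this fails with probability at most $8dk$. Another union bound proves (a).

For (c), the argument for (3) shows that margin $\lambda$ requires $|\theta_{ij}|\ge\lambda/4$. These events are independent, and each has probability $\max(0,1-d\lambda/2)$. ∎

## Appendix D. Proof of Theorem 5.2

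Put $b=3\lambda\le1/2$ and $\gamma=2kb\le b/2$. The *null block* is

$$X_1=\epsilon_1,\qquad X_2=\epsilon_2,\qquad X_3=X_1+bX_2+\epsilon_3,$$

with unit error variances. Its two edges have margins $1$ and $b$. Its collider has margin $b/(2+b^2)\ge\lambda$. Let $P_0$ consist of $q=\lfloor p/3\rfloor$ independent null blocks, with any remaining variables isolated and standard normal. This model has no triangles and belongs to $\mathbb T(k)\cap\mathbb F(\lambda)$.

The *perturbed block* has the distribution obtained by replacing the second equation with $X_2=\gamma X_1+\epsilon_2$. We assign it a different causal DAG, namely $1\to3\to2$ together with $1\to2$. Regression in the order $1,3,2$ gives the nonzero coefficients

$$\theta_{13}=1+b\gamma,\qquad\theta_{32}=\frac b{1+b^2},\qquad\theta_{12}=\frac{\gamma-b}{1+b^2}.$$

The diagonal entries of its covariance and precision matrices are at most $3$. The three inequalities of Definition 3.1 hold:

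$$\rho_{12}=\frac{\gamma}{\sqrt{1+\gamma^2}}\ge kb\ge k|\theta_{12}|,$$

$$\rho_{23}=\frac{\gamma+b(1+\gamma^2)}{\sqrt{(1+\gamma^2)\big((1+b\gamma)^2+b^2+1\big)}}\ge\frac b2\ge k|\theta_{32}|,$$

$$\rho_{13|2}=\frac1{\sqrt{2+\gamma^2}}\ge\frac12\ge k|\theta_{13}|.$$

Let $P_\ell$ be obtained by perturbing only block $\ell$. Conditioning on other blocks has no effect, so $P_\ell\in\mathbb T(k)$.

Consider the event that the procedure outputs $2\to3$ in every block. It has probability at least $0.9$ under $P_0$, by (ii), and at most $0.1$ under each $P_\ell$, by (i). Hence the total variation distance between $P_0^{\otimes n}$ and $q^{-1}\sum_\ell P_\ell^{\otimes n}$ is at least $0.8$.

For one observation, the likelihood ratio of a perturbed block to a null block is $\exp(\gamma X_1X_2-\gamma^2X_1^2/2)$. Its second moment under $P_0$ is $(1-2\gamma^2)^{-1/2}\le e^{2\gamma^2}$. Ratios from different blocks are independent and have mean one. The chi-squared divergence of the mixture from $P_0^{\otimes n}$ is therefore at most $(e^{2n\gamma^2}-1)/q$.

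Total variation is at most half the square root of this divergence. Thus $e^{2n\gamma^2}\ge1+2q\ge p/2$. Substituting $\gamma=6k\lambda$ proves the theorem. ∎

## Appendix E. Constructing Example 5.3

For small $t>0$, let $G^*$ be the DAG of the following equations, with unit error variances:

$$\begin{aligned}
X_1&=\epsilon_1,\qquad X_2=tX_1+\epsilon_2,\qquad X_3=tX_2+\epsilon_3,\\
X_4&=-t^3X_1+tX_3+\epsilon_4,\\
X_5&=t^2X_1+tX_2+t^2X_3+tzX_4+\epsilon_5.
\end{aligned}$$

For bounded $z$,

$$\sigma_{24|1}=t^2,\quad \sigma_{25|1}=t+O(t^3),\quad\sigma_{45|1}=tz+O(t^3),\quad\sigma_{55|1}=1+O(t^2).$$

Hence $t^{-2}(\sigma_{24|1}\sigma_{55|1}-\sigma_{25|1}\sigma_{45|1})$ is a polynomial of the form $1-z+O(t^2)$. By the implicit function theorem, it vanishes at some $z=1+O(t^2)$. With this choice, $X_2$ and $X_4$ are independent given $X_1,X_5$.

Also $\Sigma_{14}=t^3-t^3=0$, and (1) gives $K_{13}=-t^4+t^4=0$. These three independencies form the ordered Markov property, in the order $1,4,5,2,3$, of the DAG $H$ with sources $1,4$ and

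$$\mathrm{pa}(5,H)=\{1,4\},\qquad\mathrm{pa}(2,H)=\{1,5\},\qquad\mathrm{pa}(3,H)=\{2,4,5\}.$$

So $H$ is Markovian. Its skeleton is that of $G^*$ with $1-4$ removed.

It remains to check the dependencies. Let $J_{ij}=-K_{ij}$ for $i\ne j$. The diagonal entries of $K$ are $1+O(t^2)$, and $J_{13}=0$. Up to factors $1+O(t^2)$, equation (1) gives:

| Pair $ij$ | $J_{ij}$ |
|---|---|
| $12,\ 23,\ 34,\ 25,\ 45$ | $t$ |
| $15,\ 35$ | $t^2$ |
| $24$ | $-t^2$ |
| $14$ | $-2t^3$ |

For a conditioning set $S$, put $W=V\setminus(S\cup\{i,j\})$. By the Schur complement formula, $\rho_{ij|S}$ is a positive multiple of

$$J_{ij}+J_{iW}K_{WW}^{-1}J_{Wj}.$$

Expand the inverse as a Neumann series. To leading order, this expression is the sum of the products of $J$ along walks from $i$ to $j$ whose interior lies in $W$. Writing $[\cdot]$ for an indicator, we obtain:

| Pair $ij$ | Leading term |
|---|---|
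| $12,\ 23,\ 34,\ 25,\ 45$ | $t$ |
| $15$ | $(1+[2\in W])\,t^2$ |
| $35$ | $(1+[2\in W]+[4\in W])\,t^2$ |
| $14$, when $5\in S$ | $(-2-[2\in W]+[\{2,3\}\subseteq W])\,t^3$ |

None of these coefficients vanishes. For sufficiently small $t$, every adjacent pair of $H$ is therefore dependent given every conditioning set. So $H$ is adjacency-faithful and all its structural coefficients are nonzero. Every Markovian DAG must contain these seven adjacencies, so $H$ is frugal.

The only triangle of $G^*$ containing $1-4$ has the collider $1\to5\leftarrow4$. The last row shows that $X_1$ and $X_4$ are dependent given every set that opens it.

Thus, in both models, every partial correlation required by triangle faithfulness is nonzero. There are finitely many of them, so both models are $k$-triangle-faithful for some common $k>0$. For small $t$, both are regular with $d=4$ and $M=2$. ∎
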